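\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lo}{\underline\lambda}
\newcommand{\bn}{\mathbf n}
\newcommand{\bh}{\mathbf h}

\title[Second-order convergence of a proximal-type algorithm]{Second-order convergence analysis of a proximal-type algorithm for DC programs, with a sharp bound on the Armijo constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

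\begin{abstract}
We consider the problem of minimizing $f=\varphi+g-h$, where the three functions are differentiable and $g,h$ are convex. Wu, Dinh, Jiao, Kim and Zhu proved that their boosted proximal point algorithm converges to a stationary point under the {\L}ojasiewicz inequality. We show that, for almost every starting point, the limit is second-order stationary if the data are $C^2$ near it. It is then a local minimizer if the {\L}ojasiewicz exponent is at most $1/2$. The linesearch is not modified, the objective is not assumed generic, and saddle points may be degenerate and nonisolated. Apart from a condition that excludes at most countably many backtracking factors $\eta$, it suffices that the proximal parameter $\lambda$ be constant or slowly varying, that $\eta\le(\sqrt5-1)/2$, and that the Armijo constant satisfy $\alpha\le\lambda/2$. The bound $\lambda/2$ is sharp. For the other admissible $\eta$ and $\alpha$, an explicit deterministic sequence of proximal parameters gives the same conclusion. The result is applied to phase retrieval.
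\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

We work in $\R^n$, with its usual inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and study the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ \{f(x):=\varphi(x)+g(x)-h(x)\}.\tag{$P$}
\end{equation}
Here $\varphi$ has a Lipschitz continuous gradient, and $g,h$ are convex and differentiable.

An and Nam \cite{AN} solve \eqref{problem} by linearizing $\varphi-h$ and taking a proximal step on $g$. Such a step can be prolonged by a linesearch. This idea goes back to Fukushima and Mine \cite{FM} and underlies the boosted DC algorithm of Arag\'on Artacho, Fleming and Vuong \cite{AFV}. Wu, Dinh, Jiao, Kim and Zhu \cite{W} used it to define a \emph{boosted proximal point algorithm} for \eqref{problem}. Their main result \cite[Theorem 3.2]{W} states that, under the {\L}ojasiewicz inequality, a sequence of iterates with a cluster point converges to a stationary point, at a rate determined by the exponent.

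Boosted methods have since been extended to nonsmooth $h$ \cite{AV,BMMN} and to nonsmooth $g$ \cite{FSS,LQZ}, and have been modified so as to reach d-stationary points \cite{ACV}. These conclusions are all of first order. For smooth $f$ they say that $\nabla f(x^*)=0$, and they allow $x^*$ to be a saddle point.

For many methods with a fixed step, almost no starting point leads to a strict saddle point. We refer to \cite{Lee,PP}, to \cite{KW} for DC programs, and to \cite{DD} for proximal methods. Mu\c{s}at and Boumal \cite{MB2} treat steps that vary but are fixed in advance. A linesearch falls outside these results, because the step depends discontinuously on the iterate. The closest work is \cite{MB1}, which asks whether a standard backtracking rule avoids strict saddle points. It proves avoidance for gradient descent after changing the rule so that the step is eventually constant along convergent sequences. Truong \cite{Tru} replaces the rule by a smooth one.

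In this paper we strengthen \cite[Theorem 3.2]{W} to a second-order statement, without changing the algorithm. Let $\lambda_k$ be its proximal parameters, $\eta$ its backtracking factor and $\alpha$ its Armijo constant. Suppose that $\lambda_{k+1}-\lambda_k\to0$ and that $\eta$ lies outside an exceptional set, which is at most countable. Theorem~\ref{main} shows that the starting points attracted by strict saddle points form a null set in each of the following cases:
\begin{itemize}
\item $\eta\le(\sqrt5-1)/2$ and $\alpha\le\frac12\inf_k\lambda_k$. Constant parameters are allowed here.
\item $\eta$ and $\alpha$ are any admissible values, and $\lambda_k$ sweeps an interval, however short, without lingering at any value.
\end{itemize}
The objective is not perturbed or assumed generic, no randomness is used after the start, and nothing is assumed about the set of saddle points. Theorem~\ref{sharp} shows that the factor $\frac12$ cannot be increased.

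The accepted steps need not stabilize, so we do not use a stable manifold. We instead cover the points that stay near a saddle point by thin sets, one for each possible history of the linesearch, and estimate their total size.

Section~\ref{Sec:2} collects auxiliary facts. Section~\ref{Sec:3} recalls the algorithm and states the main theorem, which is proved in Section~\ref{Sec:4}. Section~\ref{Sec:5} gives the example that proves sharpness. Section~\ref{Sec:6} contains an application, and Section~\ref{Sec:7} concludes.

\section{Preliminaries}\label{Sec:2}

We write $\B(x,r)$ for a closed ball, $\N=\{0,1,\dots\}$, and $\dim_H$ for Hausdorff dimension. Null sets are those of Lebesgue measure zero.

\begin{definition}
A $C^1$ function $f$ has the \emph{{\L}ojasiewicz property} at $x^*$ with exponent $\kappa\in(0,1)$ if there is $K>0$ such that
\begin{equation}\label{loj}
|f(x)-f(x^*)|^\kappa\le K\|\nabla f(x)\|\qquad\text{for all $x$ near $x^*$.}
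\end{equation}
\end{definition}

This is the two-sided inequality used in \cite{W}. Real analytic functions satisfy it at every point \cite{Loj}. The next lemma comes from \cite{AB}; see also \cite[Lemma 2.1]{W}.

\begin{lemma}\label{rates}
Let $e_k\ge0$, $e_k\to0$ and $e_k^\mu\le C(e_k-e_{k+1})$ for all large $k$, where $C>0$. If $0<\mu\le1$, then $e_k\to0$ linearly. If $\mu>1$, then $e_k=O(k^{-1/(\mu-1)})$.
\end{lemma}

The following fact is proved by a standard argument of Ekeland type. For analytic functions with exponent $1/2$, compare \cite{Fee}.

\begin{lemma}\label{locmin}
Let $f$ be $C^2$ near $x^*$, with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$, and let \eqref{loj} hold. Suppose that $\kappa\le1/2$, or that $\kappa<2/3$ and $\nabla^2f$ is Lipschitz near $x^*$. Then $x^*$ is a local minimizer.
\end{lemma}

\begin{proof}
Otherwise there are points $x$ with $f(x)<f(x^*)$ and $r:=\|x-x^*\|$ arbitrarily small. Put $u=\max\{f(x^*)-f,0\}^{1-\kappa}$ and $c=(1-\kappa)/(2K)$. Let $z$ maximize $u-c\|\cdot-x\|$ on $\B(x,r)$. Then $u(z)\ge u(x)+c\|z-x\|>0$, so $\|\nabla u(z)\|\ge2c$ by \eqref{loj}. Hence $z$ is not an interior point of the ball, and
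$$f(x^*)-f(z)\ge(cr)^{1/(1-\kappa)}.$$
Since $\|z-x^*\|\le2r$, Taylor's formula bounds the left side from above by $o(r^2)$ in the first case and by $O(r^3)$ in the second. Either bound is a contradiction.
\end{proof}

We finish with two counting lemmas. The first is classical.

\begin{lemma}\label{signs}
A family of $s$ linear forms on $\R^D$ produces at most $(2s+1)^D$ sign vectors in $\{-,0,+\}^s$.
\end{lemma}

\begin{proof}
The claim is clear if $s=0$ or $D=0$. The sets on which the first $s-1$ signs are constant are convex. A nonzero last form splits such a set only if the set meets its kernel, and then into at most three parts. By induction, the number of sign vectors is at most $(2s-1)^D+2(2s-1)^{D-1}\le(2s+1)^D$.
\end{proof}

Fix $\ell\ge1$. A \emph{character} of $\N^\ell$ is a function $\psi(\bn)=\prod_mz_m^{n_m}$ with nonzero real numbers $z_m$. A \emph{path} is a sequence $\bn_0,\dots,\bn_{N-1}$ in $\N^\ell$ whose increments are coordinate unit vectors. Let $\mathcal F_r$ be the set of sums $F=\sum_{i=0}^rc_i\psi_i$, where the $\psi_i$ are characters and
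$$c_0\ne0,\qquad \psi_i(\bh)\ne\psi_0(\bh)\quad\text{for all } i\ge1,\ \bh\in\N^\ell\setminus\{0\}.$$

\begin{lemma}\label{zeros}
Let $\zeta_r(N)$ be the largest number of zeros of a function in $\mathcal F_r$ on a path with $N$ points. Then $\zeta_r(N)=o(N)$ for every $r$.
\end{lemma}

\begin{proof}
We use differencing, as in the proof of Hilbert's cube lemma. Clearly $\zeta_0=0$. Let $r\ge1$, $F\in\mathcal F_r$, and let $L$ be a positive integer. At most $N/L$ pairs of successive zeros on the path are more than $L$ steps apart. Every other pair has the form $\bn,\bn+\bh$ with $0\ne\bh\in\{0,\dots,L\}^\ell$. Then $\bn$ is a zero of
$$F(\cdot+\bh)-\psi_r(\bh)F=\sum_{i<r}c_i\big(\psi_i(\bh)-\psi_r(\bh)\big)\psi_i\in\mathcal F_{r-1}.$$
Thus $\zeta_r(N)\le1+N/L+(L+1)^\ell\zeta_{r-1}(N)$. By induction, $\limsup_N\zeta_r(N)/N\le1/L$ for every $L$.
\end{proof}

\section{The proximal-type algorithm and its limit points}\label{Sec:3}

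Our standing assumption is the following.
\begin{itemize}
\item[{\bf (A)}] The functions $\varphi,g,h:\R^n\to\R$ are $C^1$, $g$ and $h$ are convex, $\nabla\varphi$ is $L_1$-Lipschitz, and $\nabla g$ is locally Lipschitz. The parameters satisfy $\eta\in(0,1)$, $\lambda_k\in\Lambda:=[\lo,\bar\lambda]$ and $0<\alpha<\lo-L_1$.
\end{itemize}
This is the setting of \cite[Theorem 3.2]{W} with $\Omega=\R^n$, except for the upper bound on $\alpha$, which is explained in Remark~\ref{corr}. The sequence $\{\lambda_k\}$ does not depend on the starting point. We put
$$s_m=\eta^m,\qquad t_m=1+\eta^m\qquad(m\ge1).$$

\begin{framed}
\begin{algorithm}[{\cite[Algorithm 3.1]{W}}]\label{alg}
Given $x^0\in\R^n$, repeat the following for $k=0,1,\dots$

{\sc Step 1.} Let $y^k$ be the minimizer of
$$x\mapsto g(x)+\ip{\nabla\varphi(x^k)-\nabla h(x^k)}{x-x^k}+\frac{\lambda_k}2\|x-x^k\|^2,$$
and put $d^k=y^k-x^k$.

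{\sc Step 2.} Let $m_k$ be the least $m\ge1$ for which
$$f(y^k+s_md^k)\le f(y^k)-\alpha s_m\|d^k\|^2,$$
and put $x^{k+1}=x^k+t_{m_k}d^k$.
\end{algorithm}
\end{framed}

We do not stop when $d^k=0$. In that case $m_k=1$ and the sequence is constant from then on.

We have $d^k=d_{\lambda_k}(x^k)$, where $d=d_\lambda(x)$ is the unique solution of
\begin{equation}\label{opt}
\nabla g(x+d)-\nabla g(x)+\lambda d=-\nabla f(x).
\end{equation}
Thus $d_\lambda(x)=0$ exactly when $\nabla f(x)=0$. The monotonicity of $\nabla g$ gives
\begin{equation}\label{dbounds}
\|d_\lambda(x)\|\le\frac{\|\nabla f(x)\|}{\lambda},\qquad
\|d_{\lambda'}(x)-d_\lambda(x)\|\le\frac{|\lambda'-\lambda|}{\lambda'}\|d_\lambda(x)\|.
\end{equation}
With $d=d_\lambda(x)$, define
$$T_{\lambda,m}(x)=x+t_md,\qquad
\Gamma_{\lambda,m}(x)=\frac{f(x+t_md)-f(x+d)}{s_m}+\alpha\|d\|^2.$$
The test in {\sc Step 2} reads $\Gamma_{\lambda_k,m}(x^k)\le0$.

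The first-order theory is essentially that of \cite[Theorems 3.1 and 3.2]{W}. We include the short proof because two details need correction.

\begin{theorem}\label{first}
Assume {\bf (A)}.
\begin{itemize}
\item[{\bf (a)}] The linesearch is finite, and $f(x^{k+1})\le f(x^k)-\frac12\lo\|d^k\|^2$.
\item[{\bf (b)}] If $\{x^k\}$ has a cluster point $x^*$ at which \eqref{loj} holds, then $x^k\to x^*$ and $\nabla f(x^*)=0$. If $\kappa\le1/2$, then $x^k$ and $f(x^k)$ converge R-linearly. If $\kappa>1/2$, then
$$f(x^k)-f(x^*)=O\big(k^{-\frac1{2\kappa-1}}\big),\qquad
\|x^k-x^*\|=O\big(k^{-\frac{1-\kappa}{2\kappa-1}}\big).$$
\end{itemize}
\end{theorem}

\begin{proof}
{\bf (a)} Drop the index $k$. By \eqref{opt},
$$\nabla f(y)=\nabla\varphi(y)-\nabla\varphi(x)-\big(\nabla h(y)-\nabla h(x)\big)-\lambda d.$$
Hence $\ip{\nabla f(y)}d\le-(\lambda-L_1)\|d\|^2<-\alpha\|d\|^2$ if $d\ne0$, and the test holds for large $m$. Convexity of $g,h$ and the descent lemma give
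$$f(y)-f(x)\le\ip{\nabla g(y)-\nabla h(x)+\nabla\varphi(x)}d+\tfrac{L_1}2\|d\|^2=-(\lambda-\tfrac{L_1}2)\|d\|^2.$$
This proves the inequality, since $f(x^{k+1})\le f(y^k)$.

{\bf (b)} By {\bf (a)}, $e_k:=f(x^k)-f(x^*)$ decreases to $0$ and $d^k\to0$. Let $U$ be a ball about $x^*$ on which \eqref{loj} holds. By \eqref{opt}, \eqref{dbounds} and the local Lipschitz continuity of $\nabla g$, we have $\|\nabla f(x^k)\|\le C\|d^k\|$ whenever $x^k\in U$. So $\nabla f(x^*)=0$.

If some $e_k$ vanishes, the sequence is eventually constant. Otherwise $e_k^\kappa\le KC\|d^k\|$ for $x^k\in U$. Combine this with {\bf (a)}, the bound $\|x^{k+1}-x^k\|\le2\|d^k\|$ and the concavity of $t\mapsto t^{1-\kappa}$. For such $k$ we obtain
$$\|x^{k+1}-x^k\|\le C'(e_k^{1-\kappa}-e_{k+1}^{1-\kappa}),\qquad e_k^{2\kappa}\le C'(e_k-e_{k+1}).$$
Take $k$ for which $\|x^k-x^*\|+C'e_k^{1-\kappa}$ is less than the radius of $U$. By induction, the first inequality keeps all later iterates in $U$. It also gives $x^k\to x^*$ and $\|x^k-x^*\|\le C'e_k^{1-\kappa}$ for large $k$. The rates follow from Lemma~\ref{rates}.
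\end{proof}

\begin{remark}\label{corr}
Any $\alpha>0$ is allowed in \cite{W}. However, for $\varphi(x)=x^2/2$ and $g=h=0$, the test at $x\ne0$ reads $\alpha\le\lambda-1-s_m/2$. So $\alpha<\lambda-L_1$ is needed.

Also, \cite[Theorem 3.2(c)]{W} states the exponent $1/(2\kappa-1)$ for the iterates, whereas its proof gives the one above. For $f=g=x^4$ one has $\kappa=3/4$, and $x^k$ is of order $k^{-1/2}$ when $x^0>0$ is small.
\end{remark}

\begin{definition}
A \emph{strict saddle point} is a stationary point $x^*$ near which $f$ and $g$ are $C^2$, and at which $\nabla^2f$ has a negative eigenvalue. Its \emph{index} is the number of negative eigenvalues, counted with multiplicity.
\end{definition}

\begin{definition}
The sequence $\{\lambda_k\}$ is \emph{slowly varying} if $\lambda_{k+1}-\lambda_k\to0$. A number $\mu$ is \emph{negligible} for the sequence if
$$\lim_{r\downarrow0}\ \limsup_{N\to\infty}\frac1N\#\{k<N:|\lambda_k-\mu|<r\}=0.$$
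The sequence is \emph{diffuse} if every number is negligible for it.
\end{definition}

Every convergent sequence is slowly varying. Since $\sqrt k$ is equidistributed modulo one, the sequence
\begin{equation}\label{sweep}
\lambda_k=\lo+(\bar\lambda-\lo)\sin^2(\pi\sqrt k),\qquad \lo<\bar\lambda,
\end{equation}
is both slowly varying and diffuse.

Even a fixed gradient step can send an open set onto a saddle point in one iteration \cite[Remark 6]{MB1}. As in \cite{MB1}, we exclude this through the \emph{Luzin $N^{-1}$ property}, which says that preimages of null sets are null. We call $\eta$ \emph{regular} if every map $T_{\lambda_k,m}$ has this property. Parts {\bf (a)} and {\bf (b)} below adapt arguments from \cite{Pon,MB1}.

\begin{lemma}\label{regular}
Assume {\bf (A)}.
\begin{itemize}
\item[{\bf (a)}] A map $T:\R^n\to\R^n$ with an invertible derivative almost everywhere has the Luzin $N^{-1}$ property.
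\item[{\bf (b)}] Given $\varphi,g,h$ and $\{\lambda_k\}$, all but countably many $\eta\in(0,1)$ are regular.
\item[{\bf (c)}] Suppose that
\begin{equation}\label{inj}
\nabla g\text{ is $L_2$-Lipschitz on }\R^n\quad\text{and}\quad\lo>(1+\eta)L_1+\eta L_2.
\end{equation}
Then each $T_{\lambda_k,m}$ is injective with a Lipschitz inverse. In particular, $\eta$ is regular.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf (a)} Let $E_j$ be the set of $x$ such that $\|T(x')-T(x)\|\ge\|x'-x\|/j$ for all $x'\in\B(x,1/j)$. These sets cover almost all of $\R^n$. Split $E_j$ into countably many pieces of diameter at most $1/j$. On each piece $T$ has a Lipschitz inverse, and Lipschitz maps preserve null sets.

{\bf (b)} We have $I+d_\lambda=(\nabla g+\lambda I)^{-1}\circ(\lambda I+\nabla h-\nabla\varphi)$. The outer map is Lipschitz. The inner map is differentiable almost everywhere, by the theorems of Rademacher and Alexandrov \cite[Theorem 13.51]{RW}. Hence the difference quotients of $d_\lambda$ have a finite upper limit at almost every point. By Stepanov's theorem \cite[3.1.9]{Fed}, $d_\lambda$ is differentiable almost everywhere.

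A point of differentiability belongs to at most $n$ of the measurable sets $Y_t=\{x:\det(I+tDd_\lambda(x))=0\}$, $t\in\R$. So, for any ball $U$, the measures of the sets $Y_t\cap U$ have sum at most $n$ times the volume of $U$. Therefore only countably many $Y_t$ have positive measure. Apply this to each $\lambda_k$ and use {\bf (a)}.

{\bf (c)} Put $y=x+d_\lambda(x)$ and $y'=x'+d_\lambda(x')$. The map $\lambda I+\nabla h-\nabla\varphi$ is $(\lambda-L_1)$-strongly monotone, so $(\lambda+L_2)\|y-y'\|\ge(\lambda-L_1)\|x-x'\|$. Since $T_{\lambda,m}(x)=t_my-s_mx$, we get
\[
\|T_{\lambda,m}(x)-T_{\lambda,m}(x')\|\ge\frac{\lambda-t_mL_1-s_mL_2}{\lambda+L_2}\|x-x'\|.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume {\bf (A)}. Let $\{\lambda_k\}$ be slowly varying, let $\eta$ be regular, and suppose that one of the following holds:
\begin{itemize}
\item[{\bf (C1)}] $\eta\le(\sqrt5-1)/2$ and $\alpha\le\lo/2$;
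\item[{\bf (C2)}] $\{\lambda_k\}$ is diffuse.
\end{itemize}
Let $\mathcal W_q$ be the set of starting points from which Algorithm~\ref{alg} converges to a strict saddle point of index at least $q$. Then:
\begin{itemize}
\item[{\bf (a)}] $\mathcal W_1$ is a null set.
\item[{\bf (b)}] Let $x^0\notin\mathcal W_1$, and let $x^*$ be a cluster point of $\{x^k\}$ at which \eqref{loj} holds and near which $f,g$ are $C^2$. Then $x^k\to x^*$ at the rate given in Theorem~\ref{first}, and
$$\nabla f(x^*)=0,\qquad\nabla^2f(x^*)\succeq0.$$
\item[{\bf (c)}] In {\bf (b)}, $x^*$ is a local minimizer if $\kappa\le1/2$. The same is true if $\kappa<2/3$ and $\nabla^2f$ is Lipschitz near $x^*$.
\item[{\bf (d)}] Under {\bf (C2)} and \eqref{inj}, $\dim_H\mathcal W_q\le n-q$ for $1\le q\le n$.
\end{itemize}
\end{theorem}

\begin{remark}
If $\lo\le2L_1$, then $\alpha\le\lo/2$ already follows from {\bf (A)}. The choice $\lambda_k\equiv2L_1$ is the one made in the experiments of \cite{W}. The bound in {\bf (d)} is attained when $f=\varphi$ is a quadratic form of index $q$ and $g=h=0$.
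\end{remark}

\section{Avoidance of strict saddle points}\label{Sec:4}

In this section {\bf (A)} holds and $\{\lambda_k\}$ is slowly varying. Until the proof of Theorem~\ref{main}, we fix a strict saddle point $x^*$ of index $q$.

\subsection{The iteration near a saddle point}
Put $H=\nabla^2f(x^*)$ and, for $\lambda>0$,
\begin{gather*}
M_\lambda=\nabla^2g(x^*)+\lambda I,\qquad A_\lambda=M_\lambda^{-1}H,\qquad J_{\lambda,m}=I-t_mA_\lambda,\\
|v|_\lambda^2=\ip{M_\lambda v}v,\qquad
Q_{\lambda,m}(v)=\Big(1+\frac{s_m}2\Big)\ip{Hv}v-|v|_\lambda^2+\alpha\|v\|^2.
\end{gather*}
The function $\frac{L_1}2\|\cdot\|^2+g-f$ is convex. Hence, for $\lambda\in\Lambda$,
\begin{equation}\label{HM}
\ip{Hv}v-|v|_\lambda^2+\alpha\|v\|^2\le-(\lo-L_1-\alpha)\|v\|^2.
\end{equation}
The matrix $A_\lambda$ is self-adjoint for the inner product of $|\cdot|_\lambda$ and has exactly $q$ negative eigenvalues. For $\lambda\in\Lambda$, all its eigenvalues are less than $1$ by \eqref{HM}. Let $E^-_\lambda$ and $E^+_\lambda$ be the sums of the eigenspaces for the negative and the nonnegative eigenvalues, respectively. Since $1<t_m<2$, the maps $J_{\lambda,m}$ are nonexpansive on $E_\lambda^+$ and expand $E_\lambda^-$ uniformly in $m$, both in the norm $|\cdot|_\lambda$.

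As $x,\tilde x\to x^*$, we have, uniformly in $\lambda\in\Lambda$ and $m\ge1$,
\begin{align}
d_\lambda(\tilde x)-d_\lambda(x)&=-A_\lambda(\tilde x-x)+o(\|\tilde x-x\|),\label{lin}\\
\Gamma_{\lambda,m}(x)&=Q_{\lambda,m}(d_\lambda(x))+o(\|d_\lambda(x)\|^2).\label{test}
\end{align}
Indeed, $d=d_\lambda(x)\to0$ uniformly by \eqref{dbounds}. The implicit function theorem applied to \eqref{opt} gives
$$Dd_\lambda(x)=-\big(\nabla^2g(x+d)+\lambda I\big)^{-1}\big(\nabla^2g(x+d)-\nabla^2g(x)+\nabla^2f(x)\big)\to-A_\lambda,$$
which proves \eqref{lin}. Equation \eqref{opt} also gives $\nabla f(x+td)=-M_\lambda d+tHd+o(\|d\|)$ for $t\in[1,2]$. Taking the inner product with $d$ and averaging over $t\in[1,t_m]$ proves \eqref{test}.

From \eqref{lin}, \eqref{dbounds} and slow variation we obtain
\begin{equation}\label{dstep}
d^{j+1}=J_{\lambda_j,m_j}d^j+o(\|d^j\|)\qquad\text{as } j\to\infty\text{ and }x^j,x^{j+1}\to x^*.
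\end{equation}
Fix $\ell\ge1$ with $s_\ell\|H\|/2<\lo-L_1-\alpha$. By \eqref{HM} and \eqref{test}, we have $m_j\le\ell$ whenever $x^j$ is close enough to $x^*$.

We express instability through an indefinite quadratic form, a device familiar from hyperbolic dynamics \cite{Lew}. Let $\Pi$ be the orthogonal projection onto the sum of the negative eigenspaces of $H$.

\begin{lemma}\label{cone}
There are a quadratic form $V$ and constants $\beta>1$ and $c,C,\epsilon_0>0$ such that the following hold for all $\lambda\in\Lambda$ and $m\ge1$.
\begin{itemize}
\item[{\bf (a)}] $V$ is positive definite on $E_\lambda^-$, and $V(z)\ge c\|\Pi z\|^2-C\|z-\Pi z\|^2$ for all $z$.
\item[{\bf (b)}] If $\varrho\ge0$ and $\|z'-J_{\lambda,m}z\|\le\epsilon_0\|z\|+\varrho$, then
$$V(z')\ge\beta V(z)+c\|z\|^2-C\varrho^2.$$
\end{itemize}
\end{lemma}

\begin{proof}
Write $J=J_{\lambda,m}$. Since $H\preceq M_\lambda$ and $t_m(2-t_m)\ge1-\eta^2$,
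$$\ip{HJz}{Jz}\le\ip{Hz}z-t_m(2-t_m)|A_\lambda z|_\lambda^2\le\ip{Hz}z-3c_0\|Hz\|^2,$$
where $c_0>0$ does not depend on $\lambda$ or $m$. Choose $\gamma>0$ such that $2\gamma|\ip{Hz}z|\le c_0\|Hz\|^2$ for all $z$. Let $P$ be the orthogonal projection onto $\ker H$. From $\|PJz\|\le\|Pz\|+2\|Hz\|/\lo$ we get
$$\|PJz\|^2\le(1+\gamma)\|Pz\|^2+C_\gamma\|Hz\|^2$$
for a constant $C_\gamma>0$. Set $\beta=1+2\gamma$ and
$$V(z)=-\ip{Hz}z-\delta\|Pz\|^2,\qquad 0<\delta\le c_0/C_\gamma.$$
Then
$$V(Jz)-\beta V(z)\ge c_0\|Hz\|^2+\delta\gamma\|Pz\|^2,$$
and the right side is positive definite. Moreover, $|V(Jz+e)-V(Jz)|\le C'(\|z\|\|e\|+\|e\|^2)$ for all $e$. Part {\bf (b)} follows for small $\epsilon_0$ by Young's inequality.

The $q$ negative eigenvalues of $A_\lambda$ depend continuously on $\lambda$ in the compact set $\Lambda$. Hence $-\ip{Hz}z\ge c'\|z\|^2$ on $E^-_\lambda$, with $c'>0$ independent of $\lambda$. Taking also $\delta<c'$ gives the first claim of {\bf (a)}. The second claim follows from the formula for $V$.
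\end{proof}

Let $S_k(r)$ be the set of points $x$ such that the algorithm, started at iteration $k$ with $x^k=x$, satisfies $x^j\in\B(x^*,r)$ for all $j\ge k$.

\begin{lemma}\label{thin}
There are $r_0>0$, $k_0\in\N$ and $C_0\ge1$ such that the following hold for $k\ge k_0$ and $x^k,\tilde x^k\in S_k(r_0)$.
\begin{itemize}
\item[{\bf (a)}] For all $j\ge k$, we have $m_j\le\ell$, $\|d^{j+1}\|\le C_0\|d^j\|$ and $V(d^j)\le0$.
\item[{\bf (b)}] If the two sequences satisfy $m_j=\tilde m_j$ for $k\le j<k+N$, then $z=\tilde x^k-x^k$ satisfies
\begin{equation}\label{slab}
\|\Pi z\|\le C_0\big(\|z-\Pi z\|+\beta^{-N/2}\|d^{k+N}\|\big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Choose $r_0$ and $k_0$ so that $m_j\le\ell$ in $\B(x^*,r_0)$, and so that the relative errors in \eqref{lin} and \eqref{dstep} are at most $\epsilon_0/2$ there.

{\bf (a)} The bound on $\|d^{j+1}\|$ follows from \eqref{dstep}. Lemma~\ref{cone}{\bf (b)} gives $V(d^{i+1})\ge\beta V(d^i)+c\|d^i\|^2$. Multiply by $\beta^{j-i-1}$ and sum over $i\ge j$. Since $\{d^i\}$ is bounded, we get
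\begin{equation}\label{tail}
c\sum_{i\ge j}\beta^{j-i-1}\|d^i\|^2\le-V(d^j).
\end{equation}
In particular $V(d^j)\le0$.

{\bf (b)} The differences $z^i=\tilde x^i-x^i$ satisfy
$$z^{i+1}=T_{\lambda_i,\tilde m_i}(\tilde x^i)-T_{\lambda_i,\tilde m_i}(x^i)+(t_{\tilde m_i}-t_{m_i})d^i.$$
By \eqref{lin} and Lemma~\ref{cone}{\bf (b)}, $V(z^{i+1})\ge\beta V(z^i)-C\varrho_i^2$. Here $\varrho_i=0$ for $i<k+N$, and $\varrho_i=\|d^i\|$ otherwise. Summing as before and using \eqref{tail} with $j=k+N$, we find
$$V(z^k)\le C\sum_{i\ge k+N}\beta^{k-i-1}\|d^i\|^2\le C'\beta^{-N}\|d^{k+N}\|^2.$$
Now apply Lemma~\ref{cone}{\bf (a)}.
\end{proof}

\subsection{Histories of the linearized linesearch}
Fix $\lambda\in\Lambda$ and omit it from $J_{\lambda,m}$, $Q_{\lambda,m}$ and $|\cdot|_\lambda$. A vector $v$ \emph{admits} the word $w=(w_0,\dots,w_{N-1})\in\{1,\dots,\ell\}^N$ if the vectors $v_0=v$, $v_{j+1}=J_{w_j}v_j$ satisfy
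$$Q_{w_j}(v_j)\le0,\qquad Q_m(v_j)\ge0\ \text{ for } m<w_j\qquad(0\le j<N).$$
Thus a tie may be broken either way. This is necessary, because in the algorithm ties are decided by the error terms.

Write $J_w=J_{w_{N-1}}\cdots J_{w_0}$. Let $\mathcal A_\lambda(N)$ consist of the word $(1,\dots,1)$ and all words of length $N$ admitted by a unit vector of $E_\lambda^+$. Put
$$\omega(w)=\sup\{\|J_wv\|:v\in E_\lambda^+,\ \|v\|=1,\ v\text{ admits }w\},$$
where the supremum of the empty set is $0$, and
$$Z_0(N)=\#\mathcal A_\lambda(N),\qquad Z_1(N)=\sum_{w\in\mathcal A_\lambda(N)}\omega(w).$$
For $p\in\{0,1\}$, we call $\lambda$ \emph{$p$-good} if $\limsup_NN^{-1}\log Z_p(N)\le0$.

The matrices $J_m$ commute. So each $v_j$ has the form $J^{\bn}v:=\prod_mJ_m^{n_m}v$, where $\bn\in\{0,\dots,N-1\}^\ell$ counts the letters used before time $j$. Put two vectors in the same \emph{class} if they give the same signs to all the numbers $Q_m(J^{\bn}v)$, for $m\le\ell$ and all such $\bn$. Vectors in one class admit the same words of length $N$. These numbers are linear in $vv^T$, so Lemma~\ref{signs} gives
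\begin{equation}\label{classes}
\#\{\text{classes}\}\le(2\ell N^\ell+1)^{n^2}.
\end{equation}
This count is in the spirit of zero-entropy results for piecewise isometries \cite{Buz}. It remains to control the branching caused by ties. The next lemma shows that under {\bf (C1)} each branching is paid for by contraction, as in Kraft's inequality.

\begin{lemma}\label{kraft}
If $\eta+\eta^2\le1$ and $\alpha\le\lambda/2$, then $\lambda$ is $1$-good.
\end{lemma}

\begin{proof}
We may assume $E_\lambda^+\ne\{0\}$. Let $0\le a_1<\dots<a_e<1$ be the distinct nonnegative eigenvalues of $A_\lambda$, and let $v^{(i)}$ be the corresponding components of $v\in E_\lambda^+$. For $\Theta\ge1$, consider the norm
$$\Psi(v)=\sum_{i=1}^e\Theta^i|v^{(i)}|$$
on $E_\lambda^+$. We claim that, for large $\Theta$,
\begin{equation}\label{onestep}
\sum_{m\text{ admitted by }v}\Psi(J_mv)\le\Psi(v)\qquad\text{for all } v\in E_\lambda^+.
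\end{equation}
This is clear if $v=0$ or if $v$ admits only one letter, because $|1-t_ma_i|\le1$.

Suppose that $v\ne0$ admits letters $m<m'$. Then $Q_m(v)=0$, and \eqref{HM} forces $\ip{Hv}v>0$. So $Q_j(v)$ is strictly decreasing in $j$, and the admitted letters are exactly $m$ and $m+1$. Since $\alpha\|v\|^2\le(\alpha/\lambda)|v|^2\le|v|^2/2$, the equation $Q_m(v)=0$ yields
$$\sum_ia_i|v^{(i)}|^2=\ip{Hv}v\ge\frac{|v|^2}{2+s_m}.$$
Put $b_m=1/(t_m+t_{m+1})$, which is less than $1/(2+s_m)$. Then
$$\sum_{a_i>b_m}|v^{(i)}|^2\ge\sum_i(a_i-b_m)|v^{(i)}|^2\ge\Big(\frac1{2+s_m}-b_m\Big)|v|^2.$$
Let $i_0$ be the least index with $a_{i_0}>b_m$. It follows that
\begin{equation}\label{mass}
\sum_{i\ge i_0}|v^{(i)}|\ge c_1\sum_i|v^{(i)}|,
\end{equation}
where $c_1>0$ does not depend on $v$ or on $m\le\ell$.

The function $\rho_m(a)=|1-t_ma|+|1-t_{m+1}a|$ is convex and is at most $2$ on $[0,1]$. It equals $1$ at $b_m$ and is less than $1$ immediately to the right of $b_m$. Also $\rho_m(1)=s_m+s_{m+1}\le1$. Hence $\rho_m<1$ on $(b_m,1)$. There are finitely many pairs $(m,i)$, so there is $c_2>0$ with $\rho_m(a_i)\le1-c_2$ whenever $a_i>b_m$. Consequently
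$$\Psi(J_mv)+\Psi(J_{m+1}v)-\Psi(v)\le\Theta^{i_0-1}\sum_{i<i_0}|v^{(i)}|-c_2\Theta^{i_0}\sum_{i\ge i_0}|v^{(i)}|.$$
By \eqref{mass}, this is nonpositive once $\Theta\ge1/(c_1c_2)$. This proves \eqref{onestep}.

By induction, the sum of $\Psi(J_wv)$ over the words of length $N$ admitted by $v$ is at most $\Psi(v)$. Let $\mathcal C\neq\emptyset$ be the set of unit vectors of $E_\lambda^+$ in one class, and let $W$ be the set of words they admit. The matrix $J_w$ acts on the $i$th eigenspace as a scalar $\chi_i(w)$. Therefore
$$\sum_{w\in W}\sup_{v\in\mathcal C}\Psi(J_wv)\le\sum_{i=1}^e\sup_{v\in\mathcal C}\Big(\Theta^i|v^{(i)}|\sum_{w\in W}|\chi_i(w)|\Big)\le n\sup_{v\in\mathcal C}\Psi(v).$$
The right side is bounded independently of $N$ and $\mathcal C$. By \eqref{classes} and the equivalence of norms, $Z_1(N)$ grows at most polynomially.
\end{proof}

For general $\eta$ and $\alpha$, we show instead that ties are rare unless $\lambda$ is exceptional.

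\begin{lemma}\label{generic}
All but countably many $\lambda\in\Lambda$ are $0$-good.
\end{lemma}

\begin{proof}
The symmetric matrix $M_\lambda^{-1/2}HM_\lambda^{-1/2}$ is real analytic in $\lambda\in(0,\infty)$. By Rellich's theorem \cite[Chapter II, \S6]{Kato}, its eigenvalues and an orthonormal basis of eigenvectors can be chosen analytic on this interval. Multiplying by $M_\lambda^{-1/2}$ gives an analytic eigenbasis of $A_\lambda$, orthonormal for $|\cdot|_\lambda$. Let $a_1,\dots,a_e$ now denote the distinct eigenvalue \emph{functions}. Let $E_i(\lambda)$ be the span of the basis vectors that belong to $a_i$.

If $u$ and $\tilde u$ are basis vectors belonging to $a_i$, differentiate $(H-a_iM_\lambda)u=0$ in $\lambda$ and take the inner product with $\tilde u$. This gives
$$a_i'\ip{M_\lambda u}{\tilde u}+a_i\ip u{\tilde u}=0.$$
So, if $a_i(\lambda)\ne0$, the forms $\|\cdot\|^2$ and $|\cdot|_\lambda^2$ are proportional on $E_i(\lambda)$. On that space we then have $Q_{\lambda,m}=Q_{\lambda,m}(u(\lambda))\,|\cdot|_\lambda^2$. The factor is analytic in $\lambda$. It tends to $-1$ as $\lambda\to\infty$, because $\|u(\lambda)\|^2\le1/\lambda$. Hence it has only countably many zeros. If $a_i(\lambda)=0$ and $\lambda\in\Lambda$, then $Q_{\lambda,m}$ is negative definite on $E_i(\lambda)$ by \eqref{HM}. Thus, outside a countable subset of $\Lambda$,
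\begin{equation}\label{nr1}
Q_{\lambda,m}(v)\ne0\qquad\text{for all $i$, $m$ and all }v\in E_i(\lambda)\setminus\{0\}.
\end{equation}

Each $a_i(\lambda)$ tends to $0$ as $\lambda\to\infty$. Choose $\lambda^\circ$ and number the functions so that $-\frac12<a_1(\lambda^\circ)<\dots<a_e(\lambda^\circ)<\frac12$. Put $\chi_i(\bn)=\prod_{m\le\ell}(1-t_ma_i(\lambda))^{n_m}$. At $\lambda^\circ$, the factors $1-t_ma_i$ are positive and strictly decreasing in $i$. By analyticity, outside another countable set none of these factors vanishes, and
\begin{equation}\label{nr2}
\chi_j(\bh)\chi_{j'}(\bh)\ne\chi_i(\bh)^2\qquad\text{for } i\le j\le j',\ j'>i,\ \bh\in\N^\ell\setminus\{0\}.
\end{equation}

Fix $\lambda\in\Lambda$ outside both sets. Let $v\ne0$, and let $i$ be the least index for which the component $v^{(i)}\in E_i(\lambda)$ is nonzero. Then
$$Q_m(J^{\bn}v)=Q_m(v^{(i)})\chi_i(\bn)^2+\sum_{i\le j\le j',\ j'>i}c_{jj'}\chi_j(\bn)\chi_{j'}(\bn)$$
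for some real numbers $c_{jj'}$. By \eqref{nr1} and \eqref{nr2}, this function of $\bn$ belongs to $\mathcal F_r$ for some $r\le n^2$.

The letter counts along a word form a path. By Lemma~\ref{zeros}, a word admitted by $v$ has at most $\ell\zeta(N)$ times $j$ at which some $Q_m(v_j)$ vanishes, where $\zeta(N)=\max_{r\le n^2}\zeta_r(N)=o(N)$. At every other time, the next letter is determined by the previous ones. Hence $v$ admits at most $\ell^{\ell\zeta(N)}$ words. Together with \eqref{classes}, this gives $Z_0(N)\le e^{o(N)}$.
\end{proof}

\subsection{Return to the algorithm}

\begin{lemma}\label{transfer}
Let $\lambda\in\Lambda$, $N\ge1$ and $\delta>0$. There are $r\in(0,r_0]$ and $k_1\ge k_0$ with the following property. If $k\ge k_1$, $|\lambda_k-\lambda|<r$ and $x^k\in S_k(r)$, then $w=(m_k,\dots,m_{k+N-1})$ satisfies
$$w\in\mathcal A_\lambda(N),\qquad\|d^{k+N}\|\le(\omega(w)+\delta)\|d^k\|.$$
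\end{lemma}

\begin{proof}
The conclusion holds if $d^k=0$. If the lemma is false, there is a sequence of counterexamples with $r\to0$, $k\to\infty$ and $d^k\ne0$. Along it, $\lambda_{k+j}\to\lambda$ for each fixed $j$. Pass to a diagonal subsequence along which $d^k/\|d^k\|\to v_0$ and each $m_{k+j}$ is eventually equal to a letter $w_j$. By \eqref{dstep},
$$d^{k+j}/\|d^k\|\to v_j,\qquad\text{where } v_{j+1}=J_{\lambda,w_j}v_j\quad(j\ge0).$$
Dividing \eqref{test} by $\|d^k\|^2$ shows that $v_0$ admits $w=(w_0,\dots,w_{N-1})$.

Lemma~\ref{thin}{\bf (a)} gives $V(v_j)\le0$ for all $j$. The component of $v_j$ in $E_\lambda^+$ stays bounded. A nonzero component in $E_\lambda^-$ would tend to infinity, and then $V(v_j)\to+\infty$ by Lemma~\ref{cone}{\bf (a)}. So $v_0\in E_\lambda^+$. Hence $w\in\mathcal A_\lambda(N)$ and $\|d^{k+N}\|/\|d^k\|\to\|J_wv_0\|\le\omega(w)$, which is a contradiction.
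\end{proof}

\begin{proposition}\label{local}
Let $p\in\{0,1\}$ and $\tau\in(0,1)$. Suppose that the points of $\Lambda$ that are not $p$-good form a countable set, and that each of them is negligible for $\{\lambda_k\}$. Then there is $r>0$ such that $S_k(r)$ is null for all large $k$. If $p=0$, we may also require $\dim_HS_k(r)\le n-q+\tau$.
\end{proposition}

\begin{proof}
Put $C_1=1+2\log(\ell C_0)$, and choose $\epsilon>0$ with $C_1\epsilon<\frac\tau2\log\beta$. For each $p$-good $\lambda$, choose $N_\lambda\ge1$ and $\delta_\lambda>0$ such that
$$\sum_{w\in\mathcal A_\lambda(N_\lambda)}(\omega(w)+\delta_\lambda)^p\le e^{\epsilon N_\lambda}.$$
Lemma~\ref{transfer} provides a radius $r_\lambda$ and a starting index. Call $(\lambda-r_\lambda,\lambda+r_\lambda)$ a good interval.

List the other points of $\Lambda$ as $\mu_1,\mu_2,\dots$. Around $\mu_i$ choose an open interval that $\{\lambda_k\}$ visits with upper density at most $2^{-i}\epsilon$. From all these intervals select a finite cover of $\Lambda$. Let $r\in(0,r_0]$ be at most each selected $r_\lambda$, and let $k\ge k_0$ exceed the corresponding starting indices.

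Divide the times $k,k+1,\dots$ into consecutive blocks as follows. Suppose a block starts at $j$. If $\lambda_j$ lies in a selected good interval, take the first such interval, with center $\lambda$, and give the block length $N_\lambda$. Otherwise give it length one and call it bad. The division depends only on the sequence of parameters, and the bad times have upper density at most $\epsilon$.

Let $N$ be large and such that a block starts at $k+N$. For a word $w$ of length $N$, let $S_w$ be the set of $x^k\in S_k(r)$ with $(m_k,\dots,m_{k+N-1})=w$. If $S_w\ne\emptyset$, let $D_w$ be the supremum of $\|d^{k+N}\|$ over $S_w$. Apply Lemma~\ref{transfer} on the good blocks and Lemma~\ref{thin}{\bf (a)} on the at most $2\epsilon N$ bad blocks. Multiplying over the blocks gives
\begin{equation}\label{sum}
\sum_{S_w\ne\emptyset}D_w^{\,p}\le Ce^{\epsilon N}(\ell C_0)^{2\epsilon N}=Ce^{C_1\epsilon N}.
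\end{equation}
Here $C$ does not depend on $N$, and for $p=0$ the sum is the number of nonempty sets $S_w$.

Let $p=1$. By \eqref{slab}, each section of the closure of $S_w$ parallel to the range of $\Pi$ has diameter at most $C_0\beta^{-N/2}D_w$. The set is bounded and $q\ge1$, so Fubini's theorem bounds its measure by $C'\beta^{-N/2}D_w$. By \eqref{sum}, the outer measure of $S_k(r)$ is $O(\beta^{-N/2}e^{C_1\epsilon N})$, which tends to zero.

Let $p=0$. Cover the projection of $\B(x^*,r)$ on $\ker\Pi$ by $O(\beta^{(n-q)N/2})$ sets of diameter at most $\beta^{-N/2}$. By \eqref{slab}, the part of $S_w$ above each of them has diameter $O(\beta^{-N/2})$. In the resulting cover of $S_k(r)$, the sum of the diameters raised to the power $n-q+\tau$ is $O(\beta^{-\tau N/2}e^{C_1\epsilon N})$, which tends to zero. So $\dim_HS_k(r)\le n-q+\tau<n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
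{\bf (a)} Proposition~\ref{local} applies at every strict saddle point. Under {\bf (C1)}, take $p=1$ and use Lemma~\ref{kraft}. Under {\bf (C2)}, take $p=0$ and use Lemma~\ref{generic}.

We pass to a global statement as in \cite{PP,MB1}. By Lindel\"of's lemma, countably many of the open balls given by the proposition cover all strict saddle points. If $x^0\in\mathcal W_1$, the iterates eventually stay in one of these balls. So, for all large $k$,
$$x^0\in\big(T_{\lambda_{k-1},m_{k-1}}\circ\dots\circ T_{\lambda_0,m_0}\big)^{-1}\big(S_k(r)\big),$$
where $S_k(r)$ is the null set attached to that ball. There are countably many choices of the ball, of $k$ and of $m_0,\dots,m_{k-1}$. Each preimage is null because $\eta$ is regular.

{\bf (b)} By Theorem~\ref{first}, the sequence converges to the stationary point $x^*$. This point is not a strict saddle point, since $x^0\notin\mathcal W_1$.

{\bf (c)} Apply Lemma~\ref{locmin}.

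{\bf (d)} Repeat the proof of {\bf (a)} for the strict saddle points of index at least $q$, with $p=0$ and a given $\tau$. By Lemma~\ref{regular}{\bf (c)}, taking preimages does not increase Hausdorff dimension. Hence $\dim_H\mathcal W_q\le n-q+\tau$ for every $\tau\in(0,1)$.
\end{proof}

\section{An example}\label{Sec:5}

We now show that the bound $\alpha\le\lo/2$ in {\bf (C1)} cannot be relaxed. Beyond it, the choice between two consecutive trial steps can hold the unstable coordinate in place. The mechanism resembles the stabilization of an unstable system by finitely many control values \cite{WB}.

\begin{theorem}\label{sharp}
Let $\eta\in(0,1)$, $\lambda>0$ and $\lambda/2<\alpha<\lambda$, and take $\lambda_k\equiv\lambda=\lo=\bar\lambda$. There are $C^2$ functions $\varphi,g,h$ on $\R^2$ satisfying {\bf (A)} and \eqref{inj} such that:
\begin{itemize}
\item[{\bf (a)}] The origin is the only stationary point of $f$. It is a nondegenerate strict saddle point, and \eqref{loj} holds there with $\kappa=1/2$.
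\item[{\bf (b)}] Algorithm~\ref{alg} converges to the origin from a nonempty open set of starting points.
\end{itemize}
\end{theorem}

\begin{proof}
We first fix the constants. Let $\sigma=\alpha/\lambda$, so that $0<2(1-\sigma)<1$. Choose $m$ large, and then $\epsilon\in(0,\frac12)$ small, so that the number
$$a=\frac{1-\sigma(1-\epsilon)}{1+s_m/2}$$
and $\epsilon$ satisfy
\begin{equation}\label{choice}
(t_m+t_{m+1})a<1,\qquad a<1-\sigma,\qquad 2(1-\sigma)+\frac{2\epsilon}{1-2\epsilon}<1.
\end{equation}
Put $\tau_1=t_m$ and $\tau_2=t_{m+1}$. For $b,\nu>0$ and $i=1,2$, define
$$R_i=\frac{1+\tau_ib}{(1-\tau_ia)^{1+\nu}}>1,\qquad
c_i=-\Big(b+\frac{1-(1-\tau_ia)^{1+\nu}}{\tau_i}\Big)^{-1}.$$
By the first inequality in \eqref{choice}, we can fix $b$ and $\nu$ so small that $1/R_1+1/R_2>1$. The function $t\mapsto1-(1-ta)^{1+\nu}$ is strictly concave on $[0,2]$ and vanishes at $0$. As $\tau_1>\tau_2$, this gives $c_1<c_2$. Fix $\xi_*$ with
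$$1-1/R_2<\xi_*<1/R_1,$$
and put $c_*=c_1+\xi_*(c_2-c_1)$. By the mean value theorem,
$$G:=(2+\nu)a-\frac{(1-a)^{2+\nu}-(1-t_ma)^{2+\nu}}{s_m}>0.$$
Define $\theta$ by the equation $\theta G+2\sigma\epsilon a(bc_*+1)=0$.

{\bf (a)} For $z=(u,v)\in\R^2$, let $F(z)=\frac a2u^2-\frac b2v^2+P(z)$, where $P$ is built as follows. Multiply $\theta u^{2+\nu}-vu^{1+\nu}$ by a smooth function of $z/\|z\|$ that equals $1$ where $|v|\le u$ and is supported where $u>0$. The product is smooth away from $0$ and positively homogeneous of degree $2+\nu$, so it is $C^2$. Multiply it by $\chi(z/\varrho)$, where $\chi$ is a smooth function with compact support that equals $1$ near $0$. The result $P$ satisfies $\sup\|\nabla^2P\|=O(\varrho^\nu)$ as $\varrho\to0$.

Fix $a'\in(a,1-\sigma)$. For small $\varrho$ we have, everywhere,
$$\nabla^2F\preceq a'I,\qquad\|\nabla F(z)\|\ge\tfrac12\min\{a,b\}\|z\|.$$
Moreover $\nabla^2F(0)=\operatorname{diag}(a,-b)$ and $F(z)=O(\|z\|^2)$.

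Let $E=I-\epsilon\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, so that $0\prec E\preceq I$. Use the linear change of variables $x=\lambda^{-1/2}E^{1/2}z$, and set
$$f(x)=F(z),\quad g(x)=\tfrac12\ip{(I-E)z}z,\quad\varphi(x)=\tfrac{a'\lambda}2\|x\|^2,\quad h=\varphi+g-f.$$
The Hessian of $h$ in the variable $z$ is $a'E+I-E-\nabla^2F\succeq a'I-\nabla^2F\succeq0$. So $g$ and $h$ are convex. We have $L_1=a'\lambda<\lambda-\alpha$ and $L_2=2\epsilon\lambda/(1-2\epsilon)$. Thus {\bf (A)} holds, and \eqref{inj} follows from \eqref{choice}. The properties of $F$ give {\bf (a)}.

{\bf (b)} The function $g$ is quadratic and $g(x)+\frac\lambda2\|x\|^2=\frac12\|z\|^2$. Hence, in the variable $z$, {\sc Step 1} gives the direction $d=-\nabla F(z)$, and the $j$th test is
$$\Gamma_j=\frac{F(z+t_jd)-F(z+d)}{s_j}+\sigma\ip{Ed}d\le0.$$
Consider points $z=(u,cu^{1+\nu})$ with $c\in[c_1,c_2]$ and $u\downarrow0$. All estimates below are uniform in $c$. We have
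$$d=\big(-\delta,\,(bc+1)u^{1+\nu}\big),\qquad\delta=au+(2+\nu)\theta u^{1+\nu}+O(u^{1+2\nu}).$$
Since $a<1/2$, the points $z+td$ with $0\le t\le2$ lie where both cutoffs equal $1$. At these points, the terms of $F$ that contain the second coordinate are $O(u^{2+2\nu})$.

For fixed $j$, the definition of $a$ gives $\Gamma_j=\frac12a^3(s_j-s_m)u^2+o(u^2)$. So, for small $u$, the tests with $j<m$ fail and the test with $j=m+1$ succeeds. For $j=m$,
\begin{align*}
\Gamma_m&=\delta(\delta-au)+\theta\,\frac{(1-t_ma)^{2+\nu}-(1-a)^{2+\nu}}{s_m}\,u^{2+\nu}\\
&\qquad+2\sigma\epsilon a(bc+1)u^{2+\nu}+O(u^{2+2\nu})\\
&=u^{2+\nu}\big(2\sigma\epsilon ab\,(c-c_*)+O(u^\nu)\big).
\end{align*}
Put $\xi=(c-c_1)/(c_2-c_1)$. The step $\tau_1$ is therefore taken only if $\xi\le\xi_*+O(u^\nu)$, and the step $\tau_2$ only if $\xi\ge\xi_*-O(u^\nu)$.

After the step $\tau_i$, the new point has
$$u^+=\big(1-\tau_ia+O(u^\nu)\big)u,\qquad
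c^+=\frac{(1+\tau_ib)c+\tau_i}{(1-\tau_ia)^{1+\nu}}+O(u^\nu).$$
The last fraction equals $c_i+R_i(c-c_i)$. Hence
$$\xi^+=R_1\xi+O(u^\nu)\ \text{ if } i=1,\qquad 1-\xi^+=R_2(1-\xi)+O(u^\nu)\ \text{ if } i=2.$$
Choose $\xi_0$ with $0<\xi_0<\min\{\frac12,\,1-R_1\xi_*,\,1-R_2(1-\xi_*)\}$, and let $\xi\in[\xi_0,1-\xi_0]$. Up to an error $O(u^\nu)$, we have $R_1\xi_0\le\xi^+\le R_1\xi_*$ in the first case, and $R_2\xi_0\le1-\xi^+\le R_2(1-\xi_*)$ in the second. For small $u$, it follows that $\xi^+\in[\xi_0,1-\xi_0]$ and $0<u^+\le(1-a)u$.

So, for small $u_0$, the set $\{0<u\le u_0,\ \xi_0\le\xi\le1-\xi_0\}$ is invariant. It has nonempty interior, and every sequence that starts in it converges to the origin.
\end{proof}

\begin{remark}
Let $\eta\le(\sqrt5-1)/2$, $\lambda_k\equiv\lambda$ and $0<\alpha<\lambda$. By Theorems~\ref{main} and~\ref{sharp}, the set $\mathcal W_1$ is null for every problem satisfying {\bf (A)} and \eqref{inj} \emph{if and only if} $\alpha\le\lambda/2$.
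\end{remark}

\section{An application to phase retrieval}\label{Sec:6}

Let $a_1,\dots,a_N$ span $\R^p$, and let $b_i\ge0$ and $\mu>0$. A penalized form of the PhaseLift problem \cite{CSV} is
\begin{equation}\label{lift}
\min_{Y\succeq0}\ \Phi(Y):=\frac14\sum_{i=1}^N\big(\ip{Ya_i}{a_i}-b_i\big)^2+\frac\mu2\operatorname{tr}Y.
\end{equation}
Following \cite{BM}, put $f(X)=\Phi(XX^T)$ for $X\in\R^{p\times p}$, with the Frobenius norm. This is an instance of \eqref{problem} with $\varphi$ constant, $L_1=0$, and
$$g(X)=\frac14\sum_i\|X^Ta_i\|^4+\frac\mu2\|X\|^2,\qquad h(X)=\frac12\sum_ib_i\|X^Ta_i\|^2.$$
The function $f$ is invariant under right multiplication by orthogonal matrices. So, for $p\ge2$, no nonzero stationary point is isolated, whatever the data.

\begin{theorem}
Let $0<\alpha<\lo$, let $\{\lambda_k\}\subset[\lo,\bar\lambda]$ be slowly varying, and let {\bf (C1)} or {\bf (C2)} hold. For all data as above and almost every $X^0$, Algorithm~\ref{alg} converges to a matrix $X$ such that $XX^T$ solves \eqref{lift}.
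\end{theorem}

\begin{proof}
We first check that every $\eta$ is regular. The map $y_\lambda=(\nabla g+\lambda I)^{-1}\circ(\lambda I+\nabla h)$ is an analytic bijection, and
$$Dy_\lambda(X)=\big(\nabla^2g(y_\lambda(X))+\lambda I\big)^{-1}(\lambda I+\nabla^2h).$$
We have $\nabla^2g(RI)[Z,Z]\ge R^2\sum_i\|a_i\|^2\|Z^Ta_i\|^2$, and the $a_i$ span $\R^p$. Hence $Dy_\lambda\to0$ along $X=y_\lambda^{-1}(RI)$ as $R\to\infty$. Along these points, $DT_{\lambda,m}=t_mDy_\lambda-s_mI$ tends to $-s_mI$. The analytic function $\det DT_{\lambda,m}$ is therefore nonzero almost everywhere, and Lemma~\ref{regular}{\bf (a)} applies.

Since $f$ is a coercive polynomial, the iterates are bounded and \eqref{loj} holds at every point. By Theorem~\ref{main}, for almost every $X^0$ they converge to a matrix $X$ with $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$.

The last step is well known \cite{JBAS}. Put $S=\nabla\Phi(XX^T)$, so that $SX=0$. If $X$ is invertible, then $S=0$. Otherwise take a unit vector $z$ with $Xz=0$. For every $e\in\R^p$ we have $f(X+tez^T)=\Phi(XX^T+t^2ee^T)$, and the second-order condition gives $\ip{Se}e\ge0$. In both cases $S\succeq0$ and $SXX^T=0$. These are the optimality conditions of the convex problem \eqref{lift}.
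\end{proof}

\section{Conclusion}\label{Sec:7}

We have shown that the boosted proximal point algorithm of \cite{W}, with its original linesearch, converges to strict saddle points only from a null set. Under the {\L}ojasiewicz inequality its limits are therefore second-order stationary, and they are local minimizers when $\kappa\le1/2$. For constant $\lambda$ and regular $\eta\le(\sqrt5-1)/2$, the condition $\alpha\le\lambda/2$ is exactly what is needed for all $C^2$ problems. The sequence \eqref{sweep} removes both of these restrictions.

We do not claim that the bound on $\eta$ in {\bf (C1)} is optimal. The proof uses the bound $t_m<2$, the slow variation of $\lambda_k$ and the smoothness of $g$. It does not cover arbitrarily long trial steps, or nonsmooth terms such as the $\ell_1$ part of the SCAD penalty considered in \cite{W}.

\begin{thebibliography}{99}

\bibitem{AN} N. T. An and N. M. Nam, Convergence analysis of a proximal point algorithm for minimizing differences of functions. {\it Optimization} {\bf 66} (2017), 129--147.

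\bibitem{ACV} F. J. Arag\'on Artacho, R. Campoy, and P. T. Vuong, Using positive spanning sets to achieve d-stationarity with the boosted DC algorithm. arXiv:1907.11471.

\bibitem{AFV} F. J. Arag\'on Artacho, R. M. T. Fleming, and P. T. Vuong, Accelerating the DC algorithm for smooth functions. {\it Math. Program.} {\bf 169} (2018), 95--118.

\bibitem{AV} F. J. Arag\'on Artacho and P. T. Vuong, The boosted DC algorithm for nonsmooth functions. arXiv:1812.06070.

\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. {\it Math. Program.} {\bf 116} (2009), 5--16.

\bibitem{BMMN} G. C. Bento, B. S. Mordukhovich, T. S. Mota, and Yu. Nesterov, Convergence of descent optimization algorithms under Polyak--{\L}ojasiewicz--Kurdyka conditions. arXiv:2407.00812.

\bibitem{BM} S. Burer and R. D. C. Monteiro, A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. {\it Math. Program.} {\bf 95} (2003), 329--357.

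\bibitem{Buz} J. Buzzi, Piecewise isometries have zero topological entropy. {\it Ergodic Theory Dynam. Systems} {\bf 21} (2001), 1371--1377.

\bibitem{CSV} E. J. Cand\`es, T. Strohmer, and V. Voroninski, PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. {\it Comm. Pure Appl. Math.} {\bf 66} (2013), 1241--1274.

\bibitem{DD} D. Davis and D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions. {\it Found. Comput. Math.} {\bf 22} (2022), 561--606.

\bibitem{Fed} H. Federer, {\it Geometric Measure Theory}. Springer (1969).

\bibitem{Fee} P. M. N. Feehan, On the Morse--Bott property of analytic functions on Banach spaces with {\L}ojasiewicz exponent one half. arXiv:1803.11319.

\bibitem{FSS} O. P. Ferreira, E. M. Santos, and J. C. O. Souza, A boosted DC algorithm for non-differentiable DC components with non-monotone line search. arXiv:2111.01290.

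\bibitem{FM} M. Fukushima and H. Mine, A generalized proximal point algorithm for certain nonconvex minimization problems. {\it Int. J. Syst. Sci.} {\bf 12} (1981), 989--1000.

\bibitem{JBAS} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre, Low-rank optimization on the cone of positive semidefinite matrices. {\it SIAM J. Optim.} {\bf 20} (2010), 2327--2351.

\bibitem{Kato} T. Kato, {\it Perturbation Theory for Linear Operators}, 2nd ed. Springer (1976).

\bibitem{KW} K. Khamaru and M. J. Wainwright, Convergence guarantees for a class of non-convex and non-smooth optimization problems. arXiv:1804.09629.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, First-order methods almost always avoid strict saddle points. {\it Math. Program.} {\bf 176} (2019), 311--337.

\bibitem{Lew} J. Lewowicz, Lyapunov functions and topological stability. {\it J. Differential Equations} {\bf 38} (1980), 192--209.

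\bibitem{LQZ} Z. Li, T. Qi, and T. Zeng, An improved boosted DC algorithm for nonsmooth functions with applications in image recovery. arXiv:2602.04237.

\bibitem{Loj} S. {\L}ojasiewicz, {\it Ensembles semi-analytiques}. IHES, Bures-sur-Yvette (1965).

\bibitem{MB1} A.-A. Mu\c{s}at and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, version of September 2026.

\bibitem{MB2} A.-A. Mu\c{s}at and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

\bibitem{PP} I. Panageas and G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. {\it Proc. Innovations in Theoretical Computer Science} (2017).

\bibitem{Pon} S. P. Ponomarev, Submersions and preimages of sets of measure zero. {\it Siberian Math. J.} {\bf 28} (1987), 153--163.

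\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, {\it Variational Analysis}. Springer (1998).

\bibitem{Tru} T. T. Truong, Convergence to minima for the continuous version of backtracking gradient descent. arXiv:1911.04221.

\bibitem{WB} W. S. Wong and R. W. Brockett, Systems with finite communication bandwidth constraints II: stabilization with limited information feedback. {\it IEEE Trans. Automat. Control} {\bf 44} (1999), 1049--1053.

\bibitem{W} S. Wu, B. V. Dinh, L. Jiao, D. S. Kim, and W. Zhu, Convergence analysis of a proximal-type algorithm for DC programs with applications to variable selection. arXiv preprint, first version August 2015.

\end{thebibliography}
\end{document}
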